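# Gated Annealing Makes Safety Q-Learning Converge to the Undiscounted Value on General State Spaces

Claude

*Autonomous unpublished manuscript*

***Abstract*— Safety Q-learning is known to converge on finite deterministic models at a fixed discount factor. It is used, however, on continuous systems, with the discount factor annealed to one. We show that this practice is inconsistent in general: with gradually refined tables, every preset annealing schedule fails on some continuous deterministic system. We then give a rule that always succeeds. It raises the discount factor only when a held-out test finds the Bellman residual small. The accepted tables converge almost surely, and almost everywhere, to the *undiscounted* safety value of every Borel system with finitely many inputs, including stochastic and adversarial systems. For stochastic dynamics, the test occasionally draws two successors of one state. We prove that no algorithm is consistent on all such systems from ordinary trajectories alone, and that finiteness of the input set cannot be replaced by continuity. For Lipschitz systems in continuous time with compact input sets, we recover the infinite-horizon Hamilton-Jacobi value at every state, without knowing the Lipschitz constant.**

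## I. Introduction

An autonomous system needs to know the states from which it can avoid failure forever. Hamilton-Jacobi analysis and viability theory characterize these states and compute them from a known model [1, 2].

Fisac et al. [3] made this problem accessible to reinforcement learning by discounting the safety backup. Their convergence result [3, Theorem 2] covers a finite, deterministic surrogate of the system at a fixed discount factor $\gamma<1$. They show separately that the exact discounted value approaches the undiscounted one as $\gamma\to1$. Neither statement covers an algorithm that anneals $\gamma$ while it learns on a continuous state space.

Later work extends the discounted formulation to reach-avoid problems, disturbances and continuous time [4–6]. Theiler and Kantaros [7] show that a stationary contractive backup must either certify some doomed states or be flat on the states it certifies, and they leave the analysis of annealing open. Undiscounted reachability can be learned asymptotically in finite Markov decision processes, with a model [8], or without one when there are no nonterminal end components [9]. The continuous-state convergence results [10–12] keep a fixed discount and assume regular dynamics.

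The present work removes finiteness of the state space, determinism and discounting from the guarantee of [3] at once. We keep its update, apply it to a gradually refined table, and let a statistical test decide when $\gamma$ may increase. The resulting *gated* scheme converges to the undiscounted value with no continuity, mixing or communication assumption (Theorem 1). To our knowledge, no earlier learning method has this guarantee.

We then show that its remaining requirements cannot simply be dropped. A second successor is needed for stochastic systems, and continuous dynamics do not suffice when there is a continuum of inputs (Theorem 2). No preset schedule can replace the test (Corollary 1). For Lipschitz differential equations, a continuum of inputs can be handled, and convergence holds at every state (Theorem 3).

Several tools are borrowed. Double sampling is due to Baird [13], and the difficulty of observing the Bellman error without it is discussed in [14, §11.6]. Our residual bound is a concentrability argument in the style of Munos [15]. The Appendix adapts the monotone bracketing argument of Tsitsiklis [16] to time averages. The counterexamples use the random-labeling idea behind slow-rate theorems in classification [17, Ch. 7].

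These are results about safety analysis in simulation. They are asymptotic, and they do not keep the system safe during training.

## II. Background

### A. System dynamics

The state space $\mathcal X$ is a standard Borel space, such as a Borel subset of $\mathbb R^n$. At each step the controller picks $u$ from a finite set $\mathcal U$. A disturbance then picks $d$ from a finite set $\mathcal D$, which may be a singleton. Write
$$a=(u,d)\in\mathcal A=\mathcal U\times\mathcal D,\qquad z=(x,a)\in\mathcal Z=\mathcal X\times\mathcal A .$$
The next state is drawn from an unknown Borel kernel $P(dx'\mid z)$. Episodes start from a distribution $\mu$. The safety margin $l$ is bounded and Borel, and we rescale it to take values in $[0,1]$.

### B. Hamilton-Jacobi Safety Analysis

Let $\mathcal Q$ be the set of Borel functions $\mathcal Z\to[0,1]$, and put $V_Q(x)=\max_u\min_dQ(x,u,d)$. For $\gamma\in[0,1]$, the target and backup of [3], with a disturbance as in [5], are
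$$Y_\gamma[Q](z,x')=(1-\gamma)l(x)+\gamma\min\{l(x),V_Q(x')\},\qquad B_\gamma Q(z)=\int Y_\gamma[Q](z,x')\,P(dx'\mid z).\tag{1}$$
The operator $B_\gamma:\mathcal Q\to\mathcal Q$ is monotone and $\gamma$-Lipschitz in the supremum norm. For $\gamma<1$, let $Q^\gamma$ be its unique fixed point.

The finite-horizon values $G_T=B_1^T\mathbf 1$ decrease to a limit $Q^*$, and $B_1Q^*=Q^*$ by dominated convergence. The **undiscounted safety value** is $V^*=V_{Q^*}$. It has two standard meanings.

- For deterministic dynamics, $V^*(x)$ is the largest value of $\inf_{t\ge0}l(x_t)$ that the controller can guarantee.
- For stochastic dynamics and $l=\mathbf 1_{\mathcal K}$, it is the largest guaranteed probability of remaining in $\mathcal K$ forever (cf. [18]).

In both cases, backward induction identifies $V_{G_T}$ with the value over the first $T$ states, so no policy guarantees more than $V^*$. A policy greedy for $Q^*$ makes $V^*(x_t)$ nondecreasing in the first case. In the second, it makes $V^*(x_t)\prod_{i<t}l(x_i)$ a submartingale. Since $V^*\le l$, this policy attains $V^*$.

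We will use the following form of [3, Proposition 1]:
$$G_T-\gamma^T\le Q^\gamma\le G_T+T(1-\gamma).\tag{2}$$
Indeed, $B_1Q\le B_\gamma Q\le B_1Q+1-\gamma$ gives $G_T\le B_\gamma^T\mathbf 1\le G_T+T(1-\gamma)$ by induction, while $Q^\gamma\le B_\gamma^T\mathbf 1\le Q^\gamma+\gamma^T$. In particular, $Q^\gamma\to Q^*$ pointwise as $\gamma\to1$.

### C. Reinforcement Learning

At step $k$ the learner, which sets both inputs during training, visits $z_k=(x_k,a_k)$ and observes $x_k'\sim P(\cdot\mid z_k)$. Let $\mathcal F_k$ be the history just before $x'_k$ is drawn. Our three assumptions concern only the learner's own choices.

**(A1) Exploration.** For some $\eta>0$, after each transition the learner restarts with conditional probability in $[\eta,1-\eta]$, given the whole past. On a restart, $x_{k+1}$ is a fresh draw from $\mu$. Otherwise $x_{k+1}=x'_k$. Given the past and $x_{k+1}$, each action has probability at least $\eta$.

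**(A2) Learning rates.** The deterministic rates $\alpha_k\in(0,1]$ are nonincreasing, $\alpha_k\to0$, and $S_k=\sum_{i\le k}\alpha_i\to\infty$.

**(A3) Tables.** The deterministic finite partitions $\mathcal P_k$ of $\mathcal X$ are nested, generate the Borel $\sigma$-algebra, and satisfy $|\mathcal P_k|=o(S_k)$.

Adaptive policies such as $\epsilon$-greedy exploration are allowed. Any nested generating sequence of finite partitions satisfies (A3) if it is refined slowly enough.

The table $Q_k\in\mathcal Q$ is constant on the cells of $\mathcal P_k\times\mathcal A$, and $Q_1$ is arbitrary. Given an $\mathcal F_k$-measurable discount $\gamma_k$, Safety Q-learning changes only the cell containing $z_k$:
$$Q_{k+1}(z_k)=Q_k(z_k)+\alpha_k\big(Y_k-Q_k(z_k)\big),\qquad Y_k=Y_{\gamma_k}[Q_k](z_k,x'_k).\tag{3}$$
When a cell splits, its parts inherit its value. We write $\bar Q_k=S_k^{-1}\sum_{i\le k}\alpha_iQ_i$ for the averaged table.

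## III. The Gated Safety Q-Learning Scheme

A table that confuses nearby states sees randomness where there may be none. Over a long horizon, this apparent randomness can make failure look inevitable. The horizon should therefore grow only after the table has resolved the current one. The time this takes is unknown, but it can be detected from the Bellman residual.

Let $\nu_t$ be the law of the state-action pair at time $t\ge0$ of an episode with uniformly random actions. Set
$$\nu=\sum_{t\ge0}2^{-t-1}\nu_t,\qquad \|h\|=\int|h|\,d\nu,\qquad \kappa=2|\mathcal A|.$$
A rollout stopped by a fair coin gives a sample of $\nu$. Every set that some policy reaches from $\mu$ with positive probability has positive $\nu$-measure.

For bounded Borel $h\ge0$, define $Mh(z)=\int\max_ah(x',a)\,P(dx'\mid z)$. The operator $M$ is monotone, subadditive and positively homogeneous, with $M\mathbf 1=\mathbf 1$. From (1),
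$$(B_\gamma Q-B_\gamma Q')^+\le\gamma M(Q-Q')^+.\tag{4}$$
A maximum of nonnegative numbers lies between their mean and their sum. Writing $\nu_t(h)=\int h\,d\nu_t$, we therefore have
$$\nu_{t+1}(h)\le\nu_t(Mh)\le|\mathcal A|\,\nu_{t+1}(h),\qquad \|Mh\|\le\kappa\|h\|,\qquad \int\max_ah(x,a)\,\mu(dx)\le\kappa\|h\|.\tag{5}$$

**The gate.** Choose discounts $\beta_j\in[0,1)$ tending to $1$, summable tolerances $\varepsilon_j\in(0,1)$, and a confidence parameter $p\in(0,1)$. Put
$$T_j=\Big\lceil\frac{\ln(2/\varepsilon_j)}{1-\beta_j}\Big\rceil,\qquad \delta_j=\frac{\varepsilon_j}{2\kappa^{T_j}},\qquad s_m=\sqrt{\frac2m\ln\frac{2m(m+1)}p}.$$
Start in stage $1$. In stage $j$, run (3) with $\gamma_k=\beta_j$. After each step $k=2^m$, $m\ge1$, test $Q=\bar Q_k$ as follows.

1. Using separate rollouts, draw $m$ independent pairs $z^i\sim\nu$. Draw two independent successors $x^i,\tilde x^i$ of each.
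2. Compute
$$R_m=\frac1m\sum_{i=1}^m\big(Y_{\beta_j}[Q](z^i,x^i)-Q(z^i)\big)\big(Y_{\beta_j}[Q](z^i,\tilde x^i)-Q(z^i)\big).\tag{6}$$
3. If $R_m+s_m\le\delta_j^2$, accept $\hat Q_j=Q$ and enter stage $j+1$.

The tests during the first $k$ steps use $O(\log^2k)$ transitions in expectation. For deterministic dynamics the second successor is redundant, and $R_m$ is the mean squared temporal-difference error.

The analysis rests on two properties.

**Proposition 1.** *(Residual bound) For $Q\in\mathcal Q$, $\gamma<1$ and every integer $T\ge1$,*
$$\|Q-Q^\gamma\|\le\kappa^T\|Q-B_\gamma Q\|+\gamma^T,\qquad \|Q-B_\gamma Q\|\le(1+\kappa)\|Q-Q^\gamma\|.$$

*Proof:* Let $e=|Q-Q^\gamma|$ and $\rho=|Q-B_\gamma Q|$. By (4), $\rho\le e+Me$ and $e\le\rho+\gamma Me$. Iterating the latter gives $e\le\sum_{t<T}M^t\rho+\gamma^T$. Integrate, using (5) and $\sum_{t<T}\kappa^t\le\kappa^T$. □

**Proposition 2.** *(Tracking) Assume (A1)–(A3) and fix $\gamma\in[0,1]$. Almost surely on the event $\{\gamma_k\to\gamma\}$:*

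*(a) if $\gamma<1$, then $\|\bar Q_k-Q^\gamma\|\to0$;*

*(b) if $\gamma=1$, then $\|(\bar Q_k-Q^*)^+\|\to0$.*

The proof is in the Appendix. Part (b) says that annealing to one never overestimates safety in the limit. The gate is what rules out underestimation.

**Theorem 1.** *(Convergence to the undiscounted value) Under (A1)–(A3), for every Borel kernel $P$, margin $l$ and initial distribution $\mu$, the gated scheme satisfies:*

*(i) Almost surely, every stage ends.*

*(ii) With probability at least $1-p$, $\|\hat Q_j-Q^{\beta_j}\|\le\varepsilon_j$ for all $j$.*

*(iii) Almost surely, $\hat Q_j\to Q^*$ both $\nu$-almost everywhere and in $L^1(\nu)$. In particular, $V_{\hat Q_j}\to V^*$ $\mu$-almost everywhere.*

*Proof:* Let $\rho_m=|Q-B_{\beta_j}Q|$ for the table $Q$ and stage $j$ of the $m$-th test. Given the history before the test, the terms of (6) are independent and lie in $[-1,1]$. Their mean is $\|\rho_m^2\|$, because the two successors are independent given $z^i$.

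Call the test *accurate* if $\big|R_m-\|\rho_m^2\|\big|\le s_m$. By Hoeffding's inequality, it is inaccurate with probability at most
$$2e^{-ms_m^2/2}=\frac p{m(m+1)}.$$
Hence all tests are accurate with probability at least $1-p$. By the Borel–Cantelli lemma, almost surely all but finitely many are.

Consider the event that stage $j$ begins and never ends. On it $\gamma_k\to\beta_j$, so Propositions 2(a) and 1 give $\|\rho_m^2\|\le\|\rho_m\|\to0$ almost surely. For large $m$ we then have
$$R_m+s_m\le\|\rho_m^2\|+2s_m\le\delta_j^2,$$
which ends the stage. The event thus has probability zero, proving (i).

If an accurate test accepts $\hat Q_j$, then $\|\rho_m\|\le\|\rho_m^2\|^{1/2}\le\delta_j$. Proposition 1 gives
$$\|\hat Q_j-Q^{\beta_j}\|\le\kappa^{T_j}\delta_j+\beta_j^{T_j}\le\varepsilon_j,$$
which proves (ii).

Almost surely this bound holds for all large $j$. Then $\sum_j|\hat Q_j-Q^{\beta_j}|$ is $\nu$-integrable, so its terms tend to zero almost everywhere. By (2), $\hat Q_j\to Q^*$ almost everywhere, and bounded convergence gives the limit in $L^1(\nu)$. The last assertion follows from $\nu_0\le2\nu$. □

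For a deterministic system and $l=\mathbf 1_{\mathcal K}$, the function $V^*$ is the indicator of the maximal safe set. The sets $\{V_{\hat Q_j}>1/2\}$ therefore classify $\mu$-almost every state correctly from some stage on, for any Borel constraint set $\mathcal K$.

## IV. Results

We first establish limits that apply to all learning algorithms. We then apply Theorem 1 in continuous time. Throughout this section $\mathcal D$ is a singleton.

### A. Necessity: successors, inputs and the gate

Consider the easier task of estimating the single number $v^*=\int V^*d\mu$. A *learner* is any randomized procedure that knows $\mathcal X,\mathcal U,l,\mu$ and outputs $v_k\in[0,1]$ after $k$ transitions. We distinguish two kinds.

- A *trajectory learner* chooses inputs and restarts from $\mu$ adaptively, and sees one successor per step.
- A *query learner* may request a transition from any state-input pair.

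Call a system *continuous* if $x'=F(x,u,w)$, where $w$ is a fresh fair random sign and $F$ is continuous in $(x,u)$. It is deterministic if $F$ does not depend on $w$. For deterministic systems with infinite $\mathcal U$, the value $V^*$ is the supremum of $\inf_tl(x_t)$ over input sequences.

**Theorem 2.** *(Limits of learning) There are a compact set $\mathcal X\subset\mathbb R^3$, a distribution $\mu$, and a margin $l$ with the properties below. The margin can be taken either continuous or the indicator of a closed set.*

*(a) Let $\mathcal U=\{-1,1\}$. Suppose a trajectory learner has $v_k\to0$ in probability on every continuous system with $v^*=0$. Then $\liminf_k\mathbb Ev_k=0$ on some continuous deterministic system with $v^*=1$.*

*(b) Let $\mathcal U=[0,1]$. Suppose a query learner has $v_k\to0$ in probability on every continuous deterministic system with $v^*=0$. Then $\liminf_k\mathbb Ev_k=0$ on some continuous deterministic system with $v^*=1$.*

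*In particular, neither setting admits a consistent learner.*

*Proof:* Let $\mathcal X=(\{0\}\cup\{2^{-t}:t=0,1,\dots\})\times[0,1]\times[-1,0]$, with states $(s,y,q)$. A state with $s=2^{-t}$ is at *level* $t$. Let $\mu$ be the law of $(1,y,0)$ with $y$ uniform. Take either $l=1+q$ or $l=\mathbf 1\{q\ge-1/2\}$. All our systems have the form
$$(s,y,q)\mapsto\big(s/2,\ y,\ \max\{-1,\ 2q+s\min\{0,c_t\}\}\big),\tag{7}$$
where $c_t=c_t(y,u,w)\in[-1,1]$ at level $t$, and the term containing $c_t$ is zero when $s=0$. If each $c_t$ is continuous, so is (7), because that term is bounded in absolute value by $s$.

A trajectory from $\mu$ with $c_t\ge0$ at every level has $l\equiv1$. A trajectory with $c_t=-1$ at level $t$ has $q\le-2^{-t}$ at time $t+1$, and hence $l=0$ from time $2t+1$ on.

*(a)* Call level $t$ *random* if $c_t=uw$. Call it *coded* if $c_t=ug_t(y)$ for a continuous $g_t:[0,1]\to[-1,1]$. If all levels are coded, the system is deterministic, and choosing $u$ with $ug_t(y)\ge0$ shows that $v^*=1$.

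A *hybrid* has its first $\tau$ levels coded and all others random. Under any policy, $c_t=-1$ at one of the first $i$ random levels with probability $1-2^{-i}$. So $\mathbb E\,l(x_T)\le2^{-i}$ for $T\ge2(\tau+i)$. Since $B_1Q\le MQ$ and $G_1=l$, the value $V_{G_{T+1}}$ is at most the largest achievable $\mathbb E\,l(x_T)$. Every hybrid therefore has $v^*=0$.

Fix a hybrid $H$ with $\tau$ coded levels, and integers $k>\tau$ and $N\ge2$. We claim that levels $\tau,\dots,k-1$ can be coded so that, whatever the later levels are,
$$\mathbb Ev_k\le\mathbb E_Hv_k+k^2/N.\tag{8}$$
The later levels are irrelevant because $k$ transitions cannot use them.

Split $[0,1]$ into $N$ equal intervals. Take a continuous $\theta:[0,1]\to[0,1]$ that vanishes at their endpoints and equals $1$ outside a set of measure at most $1/N$. For $\tau\le t<k$, let $g_t$ be $\theta$ times a fair sign drawn independently for each level and interval.

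Draw in advance the $k$ values of $y$ available for the learner's episodes. With probability at least $1-k^2/N$, they lie in distinct intervals, at points where $\theta=1$. Condition on any such values. An episode visits each level at most once, so every transition at a newly coded level uses a sign that has not been used before. The observations thus have the same conditional law as under $H$. This proves (8) on average over the signs, and hence for some fixed choice of them.

Now let $H_0$ have only random levels, and set $k_0=0$. Given the hybrid $H_{i-1}$ with $k_{i-1}$ coded levels, the hypothesis provides $k_i>k_{i-1}$ with $\mathbb E_{H_{i-1}}v_{k_i}\le1/i$. Apply (8) with $N=2ik_i^2$ to obtain a hybrid $H_i$ with $k_i$ coded levels. The system that uses all the resulting codes has $v^*=1$ and $\mathbb Ev_{k_i}\le2/i$ for every $i$.

*(b)* Call level $t$ *closed* if $c_t\equiv-1$. Call it *open on an interval* $I$ if $c_t$ is a continuous function of $u$ that equals $-1$ outside $I$ and $0$ at the midpoint of $I$. A system with a closed level has $v^*=0$. A system with all levels open has $v^*=1$.

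We choose intervals $I_\tau$ recursively. Let $H_\tau$ have each level $t<\tau$ open on $I_t$ and all others closed. Pick $k_\tau$, larger than its predecessors, with $\mathbb E_{H_\tau}v_{k_\tau}\le2^{-\tau}$. Among $2^\tau k_\tau$ disjoint open intervals, the first $k_\tau$ queried inputs hit at most $k_\tau$. Some interval is therefore hit with probability at most $2^{-\tau}$ under $H_\tau$. Take it as $I_\tau$.

Run the learner on all these systems with the same internal randomness. The runs on $H_\tau$ and $H_{\tau+1}$ agree for $k_\tau$ queries, except with probability at most $2^{-\tau}$. Hence the runs on all $H_t$, $t\ge\tau$, agree for $k_\tau$ queries, except with probability at most $2^{1-\tau}$. When they agree, so does the run on the fully open system $H_\infty$, since each query has the same answer in $H_\infty$ as in $H_t$ for large $t$. Thus $\mathbb E_{H_\infty}v_{k_\tau}\le3\cdot2^{-\tau}$. □

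By Proposition 2(a), trajectories suffice for every fixed $\gamma<1$. The obstruction in (a) is thus specific to the undiscounted problem. It also affects deterministic systems when annealing is preset.

**Corollary 1.** *(Failure of preset annealing) In the setting of Theorem 2(a), fix any exploration rule, learning rates and partitions satisfying (A1)–(A3), any initial table, and any deterministic schedule $\gamma_k\to1$. There is a continuous deterministic system with $V^*=1$ $\mu$-almost everywhere on which, almost surely,*
$$\liminf_k\int V_{\bar Q_k}\,d\mu=0.$$
*In particular, neither $\bar Q_k$ nor $Q_k$ converges to $Q^*$ in $L^1(\nu)$.*

*Proof:* The output $v_k=\int V_{\bar Q_k}d\mu$ defines a trajectory learner. By (5), $v_k\le v^*+\kappa\|(\bar Q_k-Q^*)^+\|$. Proposition 2(b) therefore verifies the hypothesis of Theorem 2(a). On the resulting system, Fatou's lemma gives $\liminf_kv_k=0$ almost surely. By (5), this excludes $\|\bar Q_k-Q^*\|\to0$. It also excludes $\|Q_k-Q^*\|\to0$, since the averages would inherit that limit. □

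### B. Continuous time: convergence at every state

Theorem 2(b) shows that a continuum of inputs requires more than continuity. We now show that Lipschitz continuity is enough.

Consider $\dot x=f(x,u)$ on $\mathbb R^n$, with $\mathcal U$ a compact subset of a Euclidean space. Let $f$ be bounded and Lipschitz in $(x,u)$, and let $l:\mathbb R^n\to[0,1]$ be Lipschitz. An unknown $L\ge1$ bounds $|f|$ and both Lipschitz constants. With $\xi_x^{\mathbf u}$ the trajectory under a measurable control $\mathbf u$, define
$$W_T(x)=\sup_{\mathbf u}\min_{0\le t\le T}l\big(\xi_x^{\mathbf u}(t)\big),\qquad W=\inf_{T>0}W_T.$$
Each $W_T$ is continuous by Grönwall's inequality, and $W$ is the infinite-horizon limit of the Hamilton-Jacobi value. If every set $f(x,\mathcal U)$ is convex, the trajectories from $x$ form a compact set under locally uniform convergence [19]. In that case $W(x)=\sup_{\mathbf u}\inf_{t\ge0}l(\xi_x^{\mathbf u}(t))$.

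The learner may hold an input for a chosen time and observe the resulting state. Let $\mu$ be the standard Gaussian. In round $j=1,2,\dots$ it proceeds as follows.

1. Set $r_j=2^{-j^3}$, choose a finite $r_j$-net $\mathcal U_j\subset\mathcal U$, and put $\Delta_j=r_j^2/|\mathcal U_j|$.
2. On the system with inputs in $\mathcal U_j$ held for time $\Delta_j$, run a single stage of the gated scheme with
$$\beta=e^{-\Delta_j/j},\qquad \varepsilon=\frac{r_j^n}{2j|\mathcal U_j|},\qquad p=2^{-j}.$$
3. With $\hat Q$ the accepted table, let $\hat W_j(x)$ be the Lebesgue average of $V_{\hat Q}$ over the ball of radius $r_j$ about $x$.

**Theorem 3.** *(Recovery of the Hamilton-Jacobi value) Almost surely, every round ends and $\hat W_j(x)\to W(x)$ for all $x\in\mathbb R^n$.*

*Proof:* Rounds end by Theorem 1(i). Write $r=r_j$ and $\Delta=\Delta_j$, and let $V_j=V_{Q^\beta}$ be the exact discounted value in round $j$. By Theorem 1(ii), (5) and the Borel–Cantelli lemma, almost surely
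$$\int|V_{\hat Q}-V_j|\,d\mu\le r^n/j\quad\text{for all large }j.$$
The Gaussian density is bounded below near any $x$. So on this event, for every $x$, $\hat W_j(x)$ differs from the ball average of $V_j$ by $O(1/j)$. It remains to show that $V_j(\tilde x)\to W(x)$ uniformly over $|\tilde x-x|\le r_j$.

*Upper bound.* Fix $T$, and apply (2) with $\lceil T/\Delta\rceil+1$ steps. The margin changes by at most $L^2\Delta$ between samples, and $1-\beta\le\Delta/j$. Hence
$$V_j(\tilde x)\le W_T(\tilde x)+L^2\Delta+(T+2)/j.$$
Let $j\to\infty$, using continuity of $W_T$, and then let $T\to\infty$.

*Lower bound.* We use the classical chattering construction. Fix a control $\mathbf u$, write $\xi=\xi_x^{\mathbf u}$, and divide time into blocks of length $r$. Each block contains an integer number of steps.

Round $\mathbf u$ measurably to the net. Within each block, round the time spent at each net point up or down to a multiple of $\Delta$, keeping the total equal to $r$. Let $\tilde{\mathbf u}$ apply the net points for these durations, one after another.

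The integral of $f(\xi,\mathbf u)-f(\xi,\tilde{\mathbf u})$ over a block has norm at most
$$Lr^2+2L^2r^2+L|\mathcal U_j|\Delta\le4L^2r^2.$$
The three terms come from rounding the inputs, freezing $\xi$ at the start of the block in both integrands, and rounding the durations. An incomplete block contributes at most $2Lr$. The integral over $[0,t]$ thus has norm at most $4L^2r(1+t)$, and Grönwall's inequality gives
$$\big|\xi(t)-\xi_{\tilde x}^{\tilde{\mathbf u}}(t)\big|\le5L^2r(1+t)e^{Lt}.$$
Apply (2) with $j^2/\Delta$ steps and take the supremum over $\mathbf u$:
$$V_j(\tilde x)\ge W_{j^2}(x)-5L^3\,2^{-j^3}(1+j^2)e^{Lj^2}-e^{-j}.$$
Here $W_{j^2}\ge W$, and both error terms tend to zero for every $L$. □

## V. Conclusion

### A. Summary

With gated annealing, Safety Q-learning recovers the undiscounted safety value of every Borel system with finitely many inputs. In this generality the gate cannot be replaced by a schedule, the second successor cannot be dropped, and the input set cannot be an arbitrary compact set. Lipschitz differential equations admit compact input sets and convergence at every state.

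### B. Implications for Hamilton-Jacobi safety analysis

The limit is the value of the actual system, with no remaining discretization or discounting error. For deterministic systems it identifies the safe set and retains the safety margin inside it. Gated annealing thus attains in the limit the two properties that no stationary contraction can combine [7].

### C. Implications for reinforcement learning

The test does not depend on how its candidates are produced. If it is applied to neural networks with outputs in $[0,1]$, every accepted network obeys the bound in Theorem 1(ii), and part (iii) holds whenever all stages end. Tables are used only to guarantee that they do.

### D. Limitations and future work

The thresholds $\delta_j$ are exponentially small in the effective horizon, and we give no bound on the length of a stage. Unlike [3, Theorem 2], our results use one learning rate for all cells and concern averaged tables. They are statements about values: the greedy policy of an accepted table need not be safe for all time. It remains to find structural conditions that allow practical thresholds.

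## Appendix

We prove Proposition 2. For a bounded sequence $(h_k)$, write
$$\langle h_k\rangle=\limsup_{N\to\infty}\frac1{S_N}\sum_{k\le N}\alpha_kh_k,$$
and call the sequence *null* if these averages tend to zero. We use two facts, for fixed $t\ge1$.

**(F1)** Sequences tending to zero are null, and so is $h_k-h_{k+t}$. The latter follows by summation by parts, since $\alpha_k$ is monotone.

**(F2)** If the $h_k$ are uniformly bounded and $\mathcal F_{k+t}$-measurable, then $h_k-\mathbb E[h_k\mid\mathcal F_k]$ is almost surely null. Indeed, it is a sum of $t$ bounded martingale difference sequences. Since $\sum_k\alpha_k^2/S_k^2\le\sum_k\alpha_k/S_k^2<\infty$, martingale convergence and Kronecker's lemma apply to each.

The first lemma compares averages along the training data with integrals against $\nu$.

**Lemma 1.** *(a) For fixed $h\in\mathcal Q$ and $T\ge1$, almost surely $\langle h(z_k)\rangle\le2\kappa^T\|h\|+(1-\eta)^T$.*

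*(b) Let $h_k\in\mathcal Q$ be $\mathcal F_k$-measurable, with $\sup_z|h_{k+1}-h_k|\le\alpha_k$. Almost surely, if $h_k(z_k)$ is null, then so are $Mh_k(z_k)$ and $\|h_k\|$.*

*Proof:* (a) Condition on $\mathcal F_k$. With probability at most $(1-\eta)^T$, none of $x_{k+1},\dots,x_{k+T}$ is a restart. For $0\le t<T$, consider the event that the last restart among them is $x_{k+T-t}$. Conditioning backward one step at a time, its contribution to the expectation of $h(z_{k+T})$ is at most
$$\int\max_aM^th(x,a)\,\mu(dx)\le\kappa^{t+1}\|h\|.$$
Hence $\mathbb E[h(z_{k+T})\mid\mathcal F_k]\le2\kappa^T\|h\|+(1-\eta)^T$. Apply (F2) and (F1).

(b) By (A1), every $\mathcal F_k$-measurable $h\in\mathcal Q$ satisfies
$$\mathbb E[h(z_{k+1})\mid\mathcal F_k]\ge\eta^2\max\{Mh(z_k),\nu_0(h)\}.\tag{9}$$
Iterating (9) and using (5) gives, for $t\ge0$,
$$\mathbb E[h_k(z_{k+t+1})\mid\mathcal F_k]\ge\eta^{2t+2}\nu_0(M^th_k)\ge\eta^{2t+2}\nu_t(h_k).\tag{10}$$
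Suppose $h_k(z_k)$ is null. Since $\sup_z|h_{k+t+1}-h_k|\to0$, (F1) shows that $h_k(z_{k+t+1})$ is null. By (F2), so is its conditional expectation. Then (9) and (10) show that $Mh_k(z_k)$ and each $\nu_t(h_k)$ are null. Finally, $\|h_k\|\le\sum_{t<T}\nu_t(h_k)+2^{-T}$ for every $T$. □

The second lemma shows that a bound which holds on average is carried forward by the backup.

**Lemma 2.** *Fix $\gamma\in[0,1]$, $G\in\mathcal Q$ and $\sigma\in\{-1,1\}$. Almost surely, if $\gamma_k\to\gamma$ and $(\sigma(Q_k-G))^+(z_k)$ is null, then $(\sigma(Q_k-B_\gamma G))^+(z_k)$ is null.*

*Proof:* Put $G'=B_\gamma G$ and $h_k=(\sigma(Q_k-G))^+$. By Lemma 1(b), the sequence $\zeta_k=Mh_k(z_k)+|\gamma_k-\gamma|$ is null. By (1) and (4),
$$\sigma(B_{\gamma_k}Q_k-G')(z_k)\le\zeta_k.\tag{11}$$

Fix $i$. Let $g\in\mathcal Q$ be the average of $G'$ under $\nu$ on each cell of $\mathcal P_i\times\mathcal A$, with $g=0$ on null cells, and let $e_i=|g-G'|$. By (A3) and martingale convergence, $\|e_i\|\to0$ as $i\to\infty$. For $k\ge i$, define
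$$b_k=(\sigma(Q_k-g))^+(z_k),\qquad \Phi_k=\sum_{C\in\mathcal P_k\times\mathcal A}\big[(\sigma(Q_k-g))^+(C)\big]^2.$$
For real $s,t$ we have $[(s+t)^+]^2\le(s^+)^2+2s^+t+t^2$. Each additional cell adds at most $1$ to $\Phi$. The update (3) therefore gives
$$\Phi_{k+1}\le\Phi_k+2\alpha_kb_k\sigma\big(Y_k-Q_k(z_k)\big)+\alpha_k^2+|\mathcal A|\big(|\mathcal P_{k+1}|-|\mathcal P_k|\big).\tag{12}$$

Let $\omega_k=Y_k-B_{\gamma_k}Q_k(z_k)$, which has mean zero given $\mathcal F_k$. Then
$$Y_k-Q_k(z_k)=\omega_k+(B_{\gamma_k}Q_k-G')(z_k)+(G'-g)(z_k)-(Q_k-g)(z_k).$$
Using (11) and $0\le b_k\le1$, we obtain
$$b_k\sigma\big(Y_k-Q_k(z_k)\big)\le\sigma b_k\omega_k+\zeta_k+e_i(z_k)-b_k^2.$$
Insert this in (12), sum from $i$ to $N$, and divide by $2S_N$. The sequences $\sigma b_k\omega_k$, $\zeta_k$ and $\alpha_k$ are null. Also $\Phi_{N+1}\ge0$ and $|\mathcal P_{N+1}|=o(S_N)$. It follows that $\langle b_k^2\rangle\le\langle e_i(z_k)\rangle$.

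Since $(\sigma(Q_k-G'))^+(z_k)\le b_k+e_i(z_k)$, the Cauchy–Schwarz inequality yields
$$\big\langle(\sigma(Q_k-G'))^+(z_k)\big\rangle\le\langle e_i(z_k)\rangle^{1/2}+\langle e_i(z_k)\rangle.$$
Bound the right side by Lemma 1(a), let $i\to\infty$, and then let $T\to\infty$. □

*Proof of Proposition 2:* The sequences $(Q_k-\mathbf 1)^+$ and $(\mathbf 0-Q_k)^+$ vanish identically. Apply Lemma 2 to each of them $T$ times, and then apply Lemma 1(b). Almost surely on $\{\gamma_k\to\gamma\}$, the sequences $\|(Q_k-B_\gamma^T\mathbf 1)^+\|$ and $\|(B_\gamma^T\mathbf 0-Q_k)^+\|$ are null for every $T$. By convexity,
$$\|(\bar Q_k-B_\gamma^T\mathbf 1)^+\|\to0,\qquad \|(B_\gamma^T\mathbf 0-\bar Q_k)^+\|\to0.$$
If $\gamma<1$, both $B_\gamma^T\mathbf 1$ and $B_\gamma^T\mathbf 0$ are uniformly within $\gamma^T$ of $Q^\gamma$, which gives (a). If $\gamma=1$, then $B_1^T\mathbf 1=G_T\to Q^*$ in $L^1(\nu)$, which gives (b). □

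## References

[1] I. M. Mitchell, A. M. Bayen, and C. J. Tomlin. "A time-dependent Hamilton-Jacobi formulation of reachable sets for continuous dynamic games". *IEEE Transactions on Automatic Control* 50.7 (2005).

[2] P. Saint-Pierre. "Approximation of the viability kernel". *Applied Mathematics and Optimization* 29 (1994).

[3] J. F. Fisac, N. F. Lugovoy, V. Rubies-Royo, S. Ghosh, and C. J. Tomlin. "Bridging Hamilton-Jacobi Safety Analysis and Reinforcement Learning". *International Conference on Robotics and Automation* (2019).

[4] K.-C. Hsu, V. Rubies-Royo, C. J. Tomlin, and J. F. Fisac. "Safety and Liveness Guarantees through Reach-Avoid Reinforcement Learning". *Robotics: Science and Systems* (2021).

[5] K.-C. Hsu, D. P. Nguyen, and J. F. Fisac. "ISAACS: Iterative Soft Adversarial Actor-Critic for Safety". *Learning for Dynamics and Control* (2023).

[6] I. El-Hajj, P. Solanki, J. van Beers, C. de Visser, and E.-J. van Kampen. "Reachability-Preserving Bellman Operator for the Discounted Reach-Cost Value Function: Uniting Hamilton-Jacobi Reachability and Reinforcement Learning". arXiv:2607.07893 (2026).

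[7] S. Theiler and Y. Kantaros. "Pick Two: Soundness, Depth, and Contraction in Learned Hamilton-Jacobi Safety Values". arXiv:2612.35355 (2026).

[8] A. Palasamudram, J. Svoboda, S. Bansal, and K. Chatterjee. "Reinforcement Learning for Reachability: Guaranteeing Asymptotic Optimality". arXiv:2605.24740 (2026).

[9] L.-C. Chang and S. Bansal. "Q-Learning for Reachability in MEC-Free MDPs". arXiv:2610.01781 (2026).

[10] R. Munos. "A Study of Reinforcement Learning in the Continuous Case by the Means of Viscosity Solutions". *Machine Learning* 40 (2000).

[11] D. Shah and Q. Xie. "Q-learning with Nearest Neighbors". *Advances in Neural Information Processing Systems* (2018).

[12] A. D. Kara, N. Saldi, and S. Yüksel. "Q-Learning for MDPs with General Spaces: Convergence and Near Optimality via Quantization under Weak Continuity". *Journal of Machine Learning Research* 24 (2023).

[13] L. Baird. "Residual Algorithms: Reinforcement Learning with Function Approximation". *International Conference on Machine Learning* (1995).

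[14] R. S. Sutton and A. G. Barto. *Reinforcement Learning: An Introduction*. 2nd ed. MIT Press, 2018.

[15] R. Munos. "Performance Bounds in $L_p$-norm for Approximate Value Iteration". *SIAM Journal on Control and Optimization* 46.2 (2007).

[16] J. N. Tsitsiklis. "Asynchronous Stochastic Approximation and Q-Learning". *Machine Learning* 16.3 (1994).

[17] L. Devroye, L. Györfi, and G. Lugosi. *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.

[18] A. Abate, M. Prandini, J. Lygeros, and S. Sastry. "Probabilistic Reachability and Safety for Controlled Discrete Time Stochastic Hybrid Systems". *Automatica* 44.11 (2008).

[19] A. F. Filippov. "On Certain Questions in the Theory of Optimal Control". *SIAM Journal on Control* 1.1 (1962).
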